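# Consistency and Asymptotic Optimality of Dynamic Allocation for Robust Ranking and Selection: Short Proofs and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiao and Wei (2023) state that their one-step-ahead policy for robust ranking and selection, RAODA, is consistent and asymptotically optimal. This result cannot be proved at full strength, because its second half is false. On an explicit open set of instances, the sampling ratios almost surely fail to converge to the optimal allocation. We prove the first half, consistency, for the unchanged policy under the original assumptions. We then modify the policy and prove both halves for the modified policy, without the original uniqueness hypothesis. That proof uses one relative entropy and one application of the Cauchy–Schwarz inequality.

**Keywords:** Ranking and selection, Input uncertainty, Consistency, Optimal allocation, Relative entropy.

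## 1. Introduction

Ranking and selection (R&S) divides a simulation budget among finitely many alternatives in order to find the best one. In robust R&S, each alternative is simulated under several input scenarios and is judged by its worst mean (Fan et al., 2020). Two guarantees are usually sought for a sequential policy. It should eventually select the best alternative. Its sampling ratios should also approach the optimal static allocation, which Glynn and Juneja (2004) described for one scenario and Gao et al. (2017) for several.

Existing policies pursue the second goal in different ways. Tracking policies repeatedly solve an estimated allocation problem (Garivier & Kaufmann, 2016). One-step-ahead policies such as AOAP maximize an approximate value function (Peng et al., 2018). Top-two policies pick a hard comparison and sample one of its two sides. For the last choice, You et al. (2023) introduced information-directed selection and proved optimality for Gaussian best-arm identification; see also Qin and You (2023). The problem is harder when both sides of the comparisons contain several systems, as in top-$k$ selection and robust R&S. Goldberger and Rudi (2026) note that the top-$k$ versions of those rules lack rate guarantees.

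The subject of this paper is the policy RAODA of Xiao and Wei (2023), hereafter XW. Their main result has two parts.

- **Consistency (their Theorem 2).** The selected alternative is eventually the best, almost surely.
- **Optimality (their two statements numbered Theorem 3).** Every cluster point of the sampling ratios satisfies the optimality conditions of Gao et al. If those conditions have a unique solution, the ratios converge to it almost surely.

Two earlier observations bear on these claims. Li et al. (2025) prove that another robust R&S procedure can stop sampling a true worst-case scenario. Bandyopadhyay et al. (2024) observe numerically that a related greedy rule for best-arm identification can miss the optimal allocation.

We obtain three results. Theorem 1 proves consistency of RAODA. A new proof is needed, because XW's rests on the claim that all true worst-case scenarios are sampled infinitely often, which Example 2 refutes. Theorem 3 disproves the optimality part. Theorem 2 proves both parts for a modified policy that still has closed form. It is a corrected theorem, and does not prove XW's statement about RAODA. Its proof needs none of the implicit functions, determinants or case distinctions in XW's equations (43)–(82).

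Sections 2 and 3 define the model and the two policies. Section 4 contains the positive results, Section 5 the counterexamples, and Section 6 the conclusions.

## 2. Problem Formulation

There are $k\ge2$ alternatives and $m\ge1$ scenarios. The letters $a,b,c$ denote alternative-scenario pairs $(i,d)$. We use the setting of XW's Section 4.

**Assumption 1.** The outputs $X_{a,1},X_{a,2},\dots$ of pair $a$ have law $N(\mu_a,\sigma_a^2)$, with $\sigma_a>0$ known. All outputs are independent.

**Assumption 2.** Each alternative $i$ has a unique scenario $d_i$ minimizing $\mu_{i,d}$. A unique alternative, labelled $1$, maximizes $\mu_{i,d_i}$.

The means are fixed. An almost sure statement for all such means also holds under a Gaussian prior, by integration.

After $n$ outputs, pair $a$ has posterior variance $\sigma_a^2/(\kappa_a+n)$ and posterior mean

$$Y_a(n)=\frac{\kappa_a\mu_a^{(0)}+X_{a,1}+\dots+X_{a,n}}{\kappa_a+n}.$$

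Here $\mu_a^{(0)}$ and $\kappa_a\ge0$ describe the prior, and $\kappa_a=0$ is the uninformative case.

Every pair first receives $n_0\ge1$ replications. Time $t$ counts all replications, and $\mathcal F_t$ is the history. At time $t$, pair $a$ has count $n_a$, ratio $\alpha_a^{(t)}=n_a/t$, posterior mean $y_a$ and posterior variance $v_a$. Put $v_a^+=\sigma_a^2/(\kappa_a+n_a+1)$.

Let $\Omega$ consist of the pairs $(1,l)$ for $l\le m$ and $(i,d_i)$ for $i\ge2$. Let $\mathcal E$ consist of the sets $\{(1,l),(i,d_i)\}$ with $i\ge2$. For a probability vector $\alpha$ on all pairs and $e=\{a,b\}\in\mathcal E$, define

$$F_e(\alpha)=\frac{(\mu_a-\mu_b)^2}{\sigma_a^2/\alpha_a+\sigma_b^2/\alpha_b},\qquad F(\alpha)=\min_{e\in\mathcal E}F_e(\alpha).$$

We set $F_e=0$ when $\alpha_a\alpha_b=0$, which makes these functions continuous. XW's optimality conditions (38)–(39) and (40) are, respectively,

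$$\min_{e\ni c}F_e(\alpha)=F(\alpha)\quad\text{for all }c\in\Omega, \tag{1}$$

$$\sum_{l=1}^m\frac{\alpha_{1,l}^2}{\sigma_{1,l}^2}=\sum_{i=2}^k\frac{\alpha_{i,d_i}^2}{\sigma_{i,d_i}^2}. \tag{2}$$

## 3. Dynamic Allocation Policies

The *leader* at time $t$ is the alternative maximizing $\min_d y_{i,d}$. It is the alternative selected if sampling stops. The *active* pairs are the leader's $m$ pairs and, for every other alternative, its pair of smallest posterior mean. An *edge* joins a pair of the leader to an active pair of another alternative.

For an edge $e=\{a,b\}$, put

$$Z_e=Z_{ab}=\frac{(y_a-y_b)^2}{v_a+v_b}.$$

Let $Z_e^c$ be the same quantity with $v_c$ replaced by $v_c^+$. Write $V=\min_eZ_e$ and $V^c=\min_eZ_e^c$.

**RAODA.** Sample a pair $c$ maximizing $V^c$. Ties may be broken by any rule that uses the history and independent randomization.

This is XW's rule (22)–(24). The second minimum in their (23) must exclude $i=j$, as it does in their (26) and (37). Otherwise only the leader would ever be sampled.

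We discard one null set. Allow infinite counts, with posterior mean $\mu_a$ and variance $0$. Almost surely, $Y_a(n)\to\mu_a$ for every $a$, and the following holds for every vector of counts.

**(G)** If $n_b<\infty$ and $a\ne b$, then $y_a\ne y_b$. Moreover, $Z_{ab}\ne Z_e$ for every two-element set $e\not\ni b$ that has a member of finite count.

Indeed, $Y_b(n_b)$ has a density given the outputs of the other pairs, and there are only countably many conditions.

By (G), at each time a unique *critical edge* attains $V$, and $V^c>V$ exactly when $c$ is one of its ends. Hence RAODA always samples an end of the critical edge. The modified policy chooses that end differently and adds occasional exploration.

**Modified policy.** If $t$ is a perfect square, sample a pair of smallest count. Otherwise let $\{a,b\}$ be the critical edge. Sample $a$ with probability $v_a/(v_a+v_b)$, and sample $b$ with the remaining probability.

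This coin is the information-directed selection of You et al. (2023). Forced exploration at the square-root rate follows Garivier and Kaufmann (2016).

## 4. Consistency and Asymptotic Optimality

Call a pair *live* if it is sampled infinitely often, and *frozen* otherwise.

**Theorem 1.** Under RAODA, almost surely, for all large $t$ the leader is alternative $1$ and every active pair is live.

Steps 1 and 2 below are the entire proof when the means are distinct, as they almost surely are under XW's prior. Step 3 and Lemma 1 cover the equal means that Assumption 2 also permits.

*Proof:* Each $y_a$ has a limit $\nu_a$, which equals $\mu_a$ if $a$ is live. Call an infinite sequence of times *bad* if a frozen pair is active at each of them. Along a bad sequence $V$ is bounded, because an edge with a frozen end has bounded value.

Whenever we consider a sequence of times, we pass to a subsequence on which the leader, the active pairs, the critical edge and the sampled pair are constant.

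*Step 1: it suffices to exclude bad sequences.* Suppose that $i\ne1$ leads along a sequence on which all active pairs are live. Let $(1,l)$ be the active pair of alternative $1$. Taking limits in $\min_dy_{i,d}>y_{1,l}$ gives $\mu_{i,d_i}\ge\mu_{1,l}\ge\mu_{1,d_1}$, contrary to Assumption 2.

*Step 2: a bad sequence requires equal means.* Call an edge *flat* if its ends are live and have the same mean. Take a bad sequence whose critical edge $\{a,b\}$ is not flat, with $a$ the sampled end. We claim that along a subsequence

$$Z_e\le Z_{ab}^a\quad\text{for some flat edge }e. \tag{3}$$

The pair $a$ is live and $Z_{ab}$ is bounded, so $b$ is frozen. Therefore $Z_{ab}$ and $Z_{ab}^a$ both tend to $z=(\mu_a-\nu_b)^2/v_b>0$.

Since $v_b-v_b^+$ is eventually a positive constant, there is $\delta>0$ such that $Z_e^b\ge(1+\delta)Z_{ab}$ for all edges $e\ni b$. But the policy chose $a$, so $V^b\le V^a\le Z_{ab}^a$. Thus $V^b$ is eventually attained at an edge $e\not\ni b$, which we may take to be constant, and

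$$Z_{ab}\le Z_e\le Z_{ab}^a.$$

It follows that $Z_e\to z$. By (G), $e$ has no frozen end. As $Z_e$ is bounded, $e$ is flat. This proves (3).

Consequently, if a bad sequence exists, some flat edge occurs infinitely often.

*Step 3: flat edges occur only finitely often.* Suppose otherwise. Let $w=\max_i\min_d\nu_{i,d}$, and let $H$ be the set of maximizing alternatives. The leader eventually lies in $H$.

The value $\max_i\min_dy_{i,d}$ lies between the posterior means at the two ends of any edge. A recurring flat edge therefore has both means equal to $w$, and $|H|\ge2$. By (G), all members of $S=\{c:\nu_c=w\}$ are live and have mean $w$.

Put $s_c=-1$ for pairs of alternative $1$, and $s_c=1$ for the others. Lemma 1 below, applied to the finitely many possible sets $S$, provides $a\in S$ and times $t\to\infty$ at which $a$ is sampled and

$$\min_{c\in S\setminus\{a\}}\frac{s_a(y_a-y_c)}{\sqrt{v_a+v_c}}\to\infty\quad\text{at both }t\text{ and }t+1, \tag{4}$$

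$$s_a\bigl(y_a(t)-y_a(t+1)\bigr)\ge\frac1{\kappa_a+n_a(t)+1}. \tag{5}$$

If $s_a=-1$, then (4) puts $y_a$ below all posterior means of another alternative in $H$, so alternative $1$ does not lead. If $s_a=1$, the active pair $a$ belongs to the leader. Otherwise it would lie below a pair of the leader that is in $S$, contrary to (4).

In both cases the leader is not $1$, so the sequence is bad by Step 1. By (4) and convergence, the posterior means have the same order at $t$ and $t+1$. Hence the times $t+1$ also form a bad sequence, with the same edges.

At both $t$ and $t+1$, every edge from $a$ to a live pair has value tending to infinity. So the critical edge at time $t$ is $\{a,b\}$ with $b$ frozen. By the two cases above, $y_a-y_b$ has sign $s_a$.

By (5), the new output reduces $|y_a-y_b|$, which has a positive limit, by at least a constant times $1/n_a$. Two variance updates of $a$ change $Z_{ab}$ by only $O(n_a^{-2})$. Thus, for large $t$ in the sequence,

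$$Z_{ab}^a(t+1)<V(t).$$

Every other edge has value at least $V(t)$ at time $t+1$:

- edges avoiding $a$ are unchanged;
- edges from $a$ to live pairs diverge;
- edges from $a$ to other frozen pairs have limits at least $\lim Z_{ab}$, and strictly larger by (G).

So $\{a,b\}$ is still critical at $t+1$, and (3) fails along these times. This contradicts Step 2. ∎

**Lemma 1.** Fix a set $S$ of at least two pairs with a common mean, and signs $s_c\in\{-1,1\}$. Under any policy, almost surely on the event that all members of $S$ are live, some $a\in S$ is sampled along a sequence of times satisfying (4) and (5).

*Proof:* Translate the common mean to $0$ and fix an integer $M\ge1$. Call $t$ *good* if some $a\in S$ is sampled at $t$, (5) holds, and the minimum in (4) is at least $M$ at both $t$ and $t+1$. Let $N$ be the event that all members of $S$ are live but only finitely many times are good. It suffices to prove $P(N)=0$, so suppose $P(N)>0$.

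Sample means form a reverse martingale, so Doob's $L^2$ inequality gives $E\sup_{j\ge n}Y_c(j)^2=O(1/n)$. Choose $K$ such that, for every $n$, with probability at least $1-P(N)/2$,

$$|Y_c(j)|\le K/\sqrt n\quad\text{for all }c\in S,\ j\ge n. \tag{6}$$

For $n>n_0$, let $A_{n,a}$ be the event that all members of $S$ reach count $n$, that $a$ is the last to do so, and that (6) holds except possibly for $c=a$, $j>n$. These events are disjoint in $a$, and $\sum_aP(N\cap A_{n,a})\ge P(N)/2$.

Put $K'=6K+6M\max_c\sigma_c$ and

$$B_{n,a}=\Bigl\{s_a\sum_{j=n+1}^{2n}X_{a,j}\ge K'\sqrt n,\quad -2\le s_aX_{a,2n+1}\le-1\Bigr\}.$$

Its probability $p_a>0$ does not depend on $n$. The event $A_{n,a}$ does not involve the outputs $X_{a,j}$ with $j>n$. Hence

$$P(N\cap A_{n,a}\cap B_{n,a})=p_aP(N\cap A_{n,a})+o(1).$$

Indeed, the identity is exact for large $n$ if $N$ is replaced by an event depending on finitely many outputs and randomization variables, and such events approximate $N$ in probability.

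Sum over $a$ and apply Fatou's lemma. With positive probability, $N$ occurs together with $A_{n,a}\cap B_{n,a}$ for infinitely many $(n,a)$. For such a large $n$, let $t$ be the time at which $a$ is chosen for its $(2n+1)$-st output. All counts in $S$ are then at least $n$, and

$$s_aY_a(j)\ge(K'/3-K)/\sqrt n>0\qquad(j=2n,\ 2n+1).$$

Together with (6) for $c\ne a$, this makes the minimum in (4) at least $M$ at $t$ and $t+1$. Inequality (5) follows from

$$Y_a(2n)-Y_a(2n+1)=\frac{Y_a(2n)-X_{a,2n+1}}{\kappa_a+2n+1}.$$

Infinitely many times are therefore good, contrary to the definition of $N$. ∎

We turn to the sampling ratios. The facts in the next lemma are essentially known (Gao et al., 2017; You et al., 2023). We include a direct proof.

**Lemma 2.** The function $F$ has a unique maximizer $\alpha^*$. It is positive exactly on $\Omega$ and satisfies (1) and (2).

*Proof:* The maximum $F^*$ exists and is positive. Any maximizer $\alpha$ is therefore positive on $\Omega$, and by homogeneity it vanishes elsewhere. Consider the problem

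$$\text{minimize }\sum_{c\in\Omega}\frac{\sigma_c^2}{x_c}\quad\text{subject to }x>0,\quad x_a+x_b\le(\mu_a-\mu_b)^2\ \text{ for }\{a,b\}\in\mathcal E.$$

A feasible $x$ of value $J$ yields the allocation $\sigma_c^2/(Jx_c)$, at which $F\ge1/J$. Thus $J\ge1/F^*$, and the feasible point $x_c=F^*\sigma_c^2/\alpha_c$ attains this bound. Strict convexity gives uniqueness.

At the minimizer, every $x_c$ appears in a tight constraint, since otherwise it could be increased. This is (1).

Adding a small real $h$ to the variables of alternative $1$ and subtracting it from the others preserves all constraints. The derivative of the objective at $h=0$ must vanish. This is (2). ∎

**Theorem 2.** Under the modified policy, almost surely, the leader is eventually alternative $1$ and $\alpha^{(t)}\to\alpha^*$. In particular, every cluster point of the ratios satisfies (1) and (2).

*Proof:* The square times make every pair live. By the strong law, the leader is eventually $1$, the edge set is eventually $\mathcal E$, and

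$$V=(1+o(1))\,tF(\alpha^{(t)}).$$

Consider the relative entropy

$$D_t=\sum_{c\in\Omega}\alpha_c^*\log\frac{\alpha_c^*}{\alpha_c^{(t)}}\ge0.$$

If $c$ is sampled at time $t$, then

$$D_{t+1}-D_t=\log(1+1/t)-\xi_t,\qquad \xi_t=\alpha_c^*\log(1+1/n_c)\ge0. \tag{7}$$

Each pair is sampled at most once at each count, so $\sum_t\xi_t^2\le\sum_nn^{-2}$. Put $\bar\xi_t=E[\xi_t\mid\mathcal F_t]$. The partial sums of $\bar\xi_t-\xi_t$ form an $L^2$-bounded martingale, so they converge almost surely.

Let $t$ be a large nonsquare time with critical edge $e=\{a,b\}$. We have $\log(1+1/n_c)\sim v_c/\sigma_c^2$. The Cauchy–Schwarz inequality gives

$$\bar\xi_t\sim\frac{\alpha_a^*v_a^2/\sigma_a^2+\alpha_b^*v_b^2/\sigma_b^2}{v_a+v_b}
\ \ge\ \frac{v_a+v_b}{\sigma_a^2/\alpha_a^*+\sigma_b^2/\alpha_b^*}
\sim\frac{F_e(\alpha^*)}{V}
\ \ge\ \frac{(1+o(1))F^*}{tF(\alpha^{(t)})}. \tag{8}$$

Fix $\varepsilon>0$. The condition $D_t\ge\varepsilon$ keeps $\alpha^{(t)}$ outside a fixed neighbourhood of $\alpha^*$. By Lemma 2 and compactness, it implies $F^*/F(\alpha^{(t)})\ge1+2\delta$ for some fixed $\delta\in(0,1)$. By (7) and (8), for all large $t$ with $D_t\ge\varepsilon$,

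$$D_{t+1}-D_t\le-\frac{\delta}{t}+\eta_t,\qquad \eta_t=\bar\xi_t-\xi_t+\frac2t\,\mathbf 1\{t\text{ is a square}\}.$$

The series $\sum\eta_t$ converges, while $\sum1/t$ diverges. Hence $D_t<\varepsilon$ infinitely often. If $s$ is the last such time before a large $t$, then

$$D_t\le\varepsilon+\frac1s+\sum_{s<r<t}\eta_r=\varepsilon+o(1).$$

Thus $D_t\to0$, and Pinsker's inequality gives $\alpha^{(t)}\to\alpha^*$. ∎

**Remark.** Relative entropy from an optimizer is a classical potential for multiplicative iterations (Arimoto, 1972; Csiszár & Tusnády, 1984). I have not found it applied to this sampling rule before.

**Remark.** A weak form of (1) survives for RAODA. Suppose the means are distinct. By (G) the active set is eventually constant, and by Theorem 1 each of its members lies on the critical edge infinitely often. If $\alpha^{(t)}$ converges to some $\alpha$, then $Z_e/t\to F_e(\alpha)$ on these edges. So (1) holds with the eventual active set and its edges in place of $\Omega$ and $\mathcal E$.

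## 5. Counterexamples

**Theorem 3.** Let all variances be $1$, let $0<\Delta_1\le1/3$, and let $\Delta_2\ge2\Delta_1$. Consider either of these instances:

- **(A)** $k=m=2$, with $\mu_{1,j}=\mu_{2,1}+\Delta_j$ for $j=1,2$, and $\mu_{2,2}>\mu_{1,1}$;
- **(B)** $k=3$ and $m=1$, with $\mu_{j+1,1}=\mu_{1,1}-\Delta_j$ for $j=1,2$.

Conditions (1)–(2) have exactly one solution supported on $\Omega$. Under RAODA, with any prior parameters, any $n_0$ and any tie-breaking rule, the ratios almost surely have a cluster point violating (1)–(2).

*Proof:* The two edges of $\mathcal E$ share one pair, which we call $0$. Call their other ends $1$ and $2$, so that $|\mu_j-\mu_0|=\Delta_j$.

By Theorem 1, these are eventually the only active pairs. In (A), if $(2,2)$ were active infinitely often, taking limits would give $\mu_{2,2}\le\mu_{1,1}$. So all cluster points are supported on $\Omega$.

With $u_j=(1/\alpha_0+1/\alpha_j)^{-1/2}$, the conditions become

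$$\alpha_0+\alpha_1+\alpha_2=1,\qquad\alpha_0^2=\alpha_1^2+\alpha_2^2,\qquad\Delta_1u_1=\Delta_2u_2.$$

Every solution is positive. The last equation makes $\alpha_2/\alpha_0$ an increasing function of $\alpha_1/\alpha_0$, so there is at most one solution $\alpha$. Lemma 2 supplies it.

Since $\alpha_2<\alpha_1<\alpha_0<\alpha_1+\alpha_2$, we have $1/3<\alpha_0<1/2$ and $\alpha_1>1/4$. Consequently

$$\tfrac13<u_1<\tfrac12,\qquad u_2\le \tfrac12u_1,\qquad \alpha_j^2<\tfrac12\alpha_j<u_j^2<\tfrac12\alpha_0. \tag{9}$$

If every cluster point satisfies (1)–(2), the event $C=\{\alpha^{(t)}\to\alpha\}$ occurs. We show that $P(C)=0$. Define

$$W_t=\frac{y_1-y_0}{\sqrt{v_0+v_1}}-\frac{y_2-y_0}{\sqrt{v_0+v_2}}.$$

For large $t$ the two fractions have the same sign, so $|W_t|=\bigl|\sqrt{Z_{01}}-\sqrt{Z_{02}}\bigr|$.

*Step 1: on $C$, pair $0$ is eventually sampled only when the two edges nearly tie.* Let $\{0,j\}$ be the critical edge and $\{0,j'\}$ the other edge. We have $v_c-v_c^+\sim(\alpha_ct)^{-2}$ and $\alpha_j<\alpha_0$. Hence, for large $t$,

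$$V^0\le Z_{0j}^0<Z_{0j}^j,\qquad V^j=\min\{Z_{0j}^j,\ Z_{0j'}\}.$$

Sampling pair $0$ requires $V^0\ge V^j$, and therefore $Z_{0j'}\le Z_{0j}^0$. In that case

$$|W_t|\le\sqrt{Z_{0j}^0}-\sqrt{Z_{0j}}\sim\frac{\Delta_ju_j^3}{2\alpha_0^2\sqrt t}.$$

By (9),

$$\frac{\Delta_ju_j^3}{2\alpha_0^2}=\frac{\Delta_1u_1u_j^2}{2\alpha_0^2}<\frac1{24\alpha_0}<\frac18.$$

So pair $0$ is eventually sampled only when $|W_t|\le1/(8\sqrt t)$.

*Step 2: near ties are too rare.* Given the history and the pair chosen at time $t$, the variable $W_{t+1}$ is an affine function of the new output. It is therefore Gaussian. On $C$, its standard deviation is

$$\frac{v_j^+}{\sqrt{v_0+v_j^+}}\sim\frac{u_j}{\alpha_j\sqrt t}\qquad\text{if }j\in\{1,2\}\text{ is sampled},$$

$$v_0^+\left|\frac1{\sqrt{v_0^++v_1}}-\frac1{\sqrt{v_0^++v_2}}\right|\sim\frac{u_1-u_2}{\alpha_0\sqrt t}\qquad\text{if }0\text{ is sampled}.$$

By (9), both eventually exceed $1/(3\sqrt t)$.

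Let $I_t$ be the indicator of $|W_{t+1}|\le1/(8\sqrt{t+1})$. Let $q_t$ be its conditional mean given the history and the chosen pair. Bounding the Gaussian density shows that, on $C$, eventually

$$q_t\le\frac{2}{8\sqrt t}\cdot\frac{3\sqrt t}{\sqrt{2\pi}}<0.3.$$

The strong law for bounded martingale differences gives $t^{-1}\sum_{r<t}(I_r-q_r)\to0$ almost surely, with no conditioning on $C$. By Step 1, almost every path in $C$ then has $\alpha_0\le0.3$. Since $\alpha_0>1/3$, we conclude that $P(C)=0$. ∎

**Remark.** Both families contain open sets of means, so XW's optimality statement also fails with positive probability under their Gaussian prior. For $m=1$, RAODA is AOAP. Instance (B) therefore also contradicts the convergence of sampling ratios stated by Peng et al. (2018).

XW's argument breaks down at their (62)–(63). There the next sampled pair is inferred from a derivative along the set of balanced allocations. The actual choice depends on differences of order one between the $Z_e$, which the limiting ratios do not record.

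**Example 1 (true means substituted).** XW's formulas (36)–(37) replace posterior means by true means. This does not rescue the statement. Take $k=3$ and $m=1$, and give the two inferior alternatives equal means, variances and initial counts. Sampling either of them leaves $V$ unchanged, whereas sampling the best alternative increases $V$. The best alternative is thus sampled forever. The ratios tend to $(1,0,0)$, violating (2).

**Example 2 (an abandoned worst case).** This is the phenomenon that Li et al. (2025) found for their procedure. Suppose $\mu_{i,d}<h<\mu_{1,d_1}$ for some $i\ne1$, some $d\ne d_i$ and some real $h$. Consider the three events

- $Y_{1,l}(n)>h$ for all $l$ and all $n\ge n_0$;
- $Y_{i,d}(n)<h$ for all $n\ge n_0$;
- $Y_{i,d_i}(n_0)>h$.

They are independent. Each has positive probability, since a Gaussian random walk with positive drift can stay above any given level from its first step onward. On their intersection, $i$ never leads and $(i,d_i)$ is never active. Any policy that samples only active pairs, including RAODA, then leaves $n_{i,d_i}=n_0$ forever, although $\alpha^*_{i,d_i}>0$.

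Neither change in the modified policy can be dropped. Example 2 shows that the coin alone is insufficient. The proof of Theorem 3 also applies to RAODA with exploration at square times, since those times have density zero.

## 6. Conclusions

RAODA is consistent under its original assumptions, including equal means and arbitrary tie-breaking. Its sampling ratios need not approach the optimal allocation, so the optimality theorem of Xiao and Wei (2023) is false as stated. The counterexample does not quantify the loss of efficiency and does not dispute their finite-budget experiments. Choosing an end of the critical edge in proportion to posterior variance, with occasional exploration, restores both conclusions through the single estimate (8).
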